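\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,float}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbQ}{\mathbb{Q}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\bbF}{\mathbb{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\poly}{\mathrm{poly}}

\begin{document}
\title{Subspace Lifting Pursuit: List Reconstruction beyond the $m/2$ Bottleneck with Designed High-Precision Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We propose a reconstruction algorithm for compressed sensing, called \emph{subspace lifting pursuit} (SLP). With a designed measurement matrix, it passes the bottleneck $s\le m/2$ for every $s$-sparse real signal and at every undersampling ratio $m/N$. Solutions need not be unique in this range, so SLP returns a list. Firstly, for all $1\le s<m\le N$ we give a randomized construction of an $m\times N$ integer matrix with $\poly(N)$-bit entries. With probability at least $1-2^{1-N}$, every measurement vector has at most $D=\lceil s/(m-s)\rceil$ solutions that are $s$-sparse, and SLP computes in polynomial time an affine space of dimension less than $D$ containing them. No matrix has a smaller worst-case list if $N\ge Ds$. Secondly, if $m\ge(1+\theta)s$ for a fixed $\theta>0$, SLP lists all these solutions in deterministic polynomial time. In addition, $s+1$ such measurements recover any one fixed signal with high probability. Finally, signals with Gaussian amplitudes can be recovered in polynomial time, with high probability, from any integer matrix without zero columns that determines them uniquely. The algorithms use lattice reduction, and our guarantees lose a factor exponential in a polynomial of the input size under noise. They are therefore results about noiseless or very precise measurements.
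\end{abstract}

\section{Introduction}\label{sec:intro}

In compressed sensing (CS) \cite{donoho,candes}, a signal $x\in\bbR^N$ with at most $s$ nonzero entries is observed through $y=\Phi x$, where $\Phi\in\bbR^{m\times N}$. Reconstruction amounts to solving
\begin{equation}\label{eq:l0}
\Phi z=y,\qquad \|z\|_0\le s,
\end{equation}
which is NP-hard in general \cite{natarajan}. Under the restricted isometry property, which holds for suitable matrices with $m=O(s\log(eN/s))$, the problem is solved by $\ell_1$ minimization \cite{candes}. It is also solved by greedy algorithms such as subspace pursuit (SP) \cite{dai}, hard thresholding pursuit (HTP) \cite{foucart} and subspace thresholding pursuit (STP) \cite{song}. With a Vandermonde matrix, Prony's method needs only $m=2s$ noiseless measurements \cite{akcakaya}.

Song, Xia and Liu \cite{song} identified $s\approx m/2$ as a bottleneck for algorithms that solve least squares problems on $2s$ or more columns. A modified STP crossed it in their experiments, but for Gaussian amplitudes and with $m/N\ge1/2$; see also \cite{zhang} on this threshold. They found constant amplitude signals with random signs (CARS signals) to be much harder. This raises the question of whether an efficient algorithm can cross $m/2$ for \emph{all} signals, and at \emph{every} undersampling ratio. If $m<2s\le N$, some two $s$-sparse signals have the same measurements. So the question has to be posed as follows.

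\begin{definition}\label{def:list}
An algorithm performs \emph{list reconstruction} of order $s$ for $\Phi$ if, for every input $y$, it returns all solutions of \eqref{eq:l0}.
\end{definition}

Earlier work beyond $m/2$ is of two kinds.

In the view of typical signals, about $s$ measurements determine a random signal \cite{wu}. Message passing with spatially coupled matrices attains this limit when the signal law is known \cite{krzakala,djm}. Random column scaling raises the threshold for typical signals, including CARS signals \cite{xu}. Lattice methods need very few measurements when the entries of $x$ are rational with a known denominator, or come from a known finite set \cite{gz,gkz}. None of these results covers all real signals with one matrix.

In the view of the worst case, Definition \ref{def:list} is list decoding of the code $\ker\Phi$. For generic matrices the lists are as short as the generalized Singleton bound allows \cite{st,bgm}, but these results give no decoder. The Guruswami--Sudan algorithm \cite{gs} handles $s<N-\sqrt{N(N-m-1)}$, which is $(\frac12+o(1))m$ when $1\ll m\ll N$. Folded and subfield codes approach the Singleton bound \cite{gr,gw,gx}, but they count errors in blocks, or are linear only over a subfield. Algebraic decoding was applied to block-sparse real signals in \cite{ph}. Note also that a decoding radius of $m-\eta N$, with $\eta>0$ fixed, says nothing when $m\ll N$. At high undersampling, say $m=\sqrt N$, we know of no earlier family of matrices with polynomial-time list reconstruction for $s\ge cm$ and a constant $c>1/2$. Table \ref{t1} summarizes the situation.

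\begin{table}[t]
\caption{Polynomial-time reconstruction of $s$-sparse signals}\label{t1}
\centering
\begin{tabular}{|c|c|c|c|}
\hline
Method & Signals & Measurements & Matrix\\
\hline
$\ell_1$, SP, HTP, STP & all & $O(s\log(eN/s))$ & restricted isometry\\
Prony \cite{akcakaya} & all & $2s$ & Vandermonde\\
Guruswami--Sudan \cite{gs} & all (list) & $(2-o(1))s$ if $1\ll m\ll N$ & Vandermonde\\
Message passing \cite{djm} & random, known law & $s+o(N)$ & spatially coupled\\
\hline
SLP & all (list) & $(1+\theta)s$, any fixed $\theta>0$ & designed, $\poly(N)$-bit entries\\
\hline
\end{tabular}
\end{table}

In this paper, our main contribution is polynomial-time list reconstruction for $s\le cm$, for every constant $c<1$ and every $N\ge m$, with a randomly constructed high-precision matrix. The algorithm, termed \emph{subspace lifting pursuit} (SLP), is not a greedy algorithm. It is based on a change of unknowns. Suppose the first $s$ rows of $\Phi$ have small integer entries. Then, whatever its amplitudes, the signal is a linear function of the first $s$ measurements with small rational coefficients. The other $m-s$ measurements give \emph{linear} equations for these coefficients, and lattice reduction finds a space containing all their small solutions. An adversarial signal can create spurious solutions. We show that each independent one consumes $m-s$ of its degrees of freedom, so few dimensions remain to be searched.

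Several ingredients are known. The search for integer relations is from \cite{lll,hjls}. The plan of computing a small affine space and then pruning it is from \cite{gw,krsw}. Combining coefficients from a small field with random constraints goes back to \cite{gx}. The exact list size is imported from \cite{bgm}. What we add is the lifting to integer unknowns and the dimension bound that holds for all real amplitudes.

Notations: $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix. $\Phi_S$ is the submatrix with columns in $S$. A pair $\omega=(q,X)$ of a number and an $N\times s$ matrix is treated as a vector of length $Ns+1$. Running times count bit operations.

We use the general CS model
\begin{equation}\label{eq:model}
y=\Phi x+e,\qquad \|x\|_0\le s,\qquad \|e\|\le\varepsilon .
\end{equation}
Here $x$ is an arbitrary real vector, while the inputs $y$ and $\varepsilon>0$ are rational. The perturbation $e$ is arbitrary. It may include noise, a sparsity defect and the rounding of $y$.

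The paper is organized as follows. Section \ref{sec:alg} describes SLP and states its guarantees. Section \ref{sec:disc} discusses their scope. Section \ref{sec:ext} gives three extensions, and Section \ref{sec:con} concludes. All proofs are in the appendix.

\section{Algorithm Description and Theoretical Analyses}\label{sec:alg}

\subsection{Algorithm Description}

Fix $1\le s<m\le N$ and put $r=m-s$. The measurement matrix has two blocks,
\[
\Phi=\begin{pmatrix}A\\G\end{pmatrix},\qquad A\in\bbZ^{s\times N},\quad G\in\bbZ^{r\times N},
\]
and we split a vector $v\in\bbR^m$ accordingly into $v_A$ and $v_G$.

The block $A$ is any matrix in which every $s$ columns are independent and all entries have magnitude at most $2^a$, where $a\ge1$ is an integer. For example, one may take $A_{ij}=j^{i-1}$ and $a=s\lceil\log_2N\rceil$. Define
\begin{equation}\label{eq:const}
\begin{gathered}
D=\lceil s/r\rceil,\quad n=Ns+1,\quad R=(s+1)(s2^a)^s,\quad B=2^nR,\quad \beta=\lceil\log_2B\rceil,\\
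b=NsD(2\beta+3)+3N,\quad \gamma=N2^b,\quad \Gamma=2R(n\gamma B)^m .
\end{gathered}
\end{equation}
The entries of $G$ are independent and uniform on $\{1,\dots,2^b\}$. Both $b$ and $\log\Gamma$ are polynomial in $N$ and $a$.

For $\omega=(q,X)$ define a linear map $M_\omega:\bbR^m\to\bbR^r$ by
\begin{equation}\label{eq:M}
M_\omega v=GXv_A-qv_G .
\end{equation}
It is also linear in $\omega$. Since $\|G\|\le\gamma$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:Mnorm}
\|M_\omega\|\le\gamma\|\omega\| .
\end{equation}

For a set $S$ of $s$ indices, let $q_S=\det A_S\ne0$. Let $X_S\in\bbZ^{N\times s}$ have the adjugate of $A_S$ in the rows indexed by $S$, and zeros elsewhere. Put $\omega_S=(q_S,X_S)$. By Hadamard's inequality and Cramer's rule,
\begin{equation}\label{eq:support}
\|\omega_S\|\le R,\qquad AX_S=q_SI,\qquad X_SAx=q_Sx\ \text{ for every $x$ supported in $S$}.
\end{equation}
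Hence $M_{\omega_S}\Phi x=0$ for every such $x$. In other words, the support supplies a short integer solution of a linear system that the decoder knows.

\begin{algorithm}[H]
\caption{Subspace Lifting Pursuit}\label{alg:slp}
Input: $y,\Phi,s,\varepsilon$.
\begin{enumerate}
\item (Lifting) Apply lattice reduction (Lemma \ref{lem:lll}) with radius $R$ to the map $\omega\mapsto M_\omega y/(\gamma\varepsilon)$. Let $\omega_i=(q_i,X_i)$, $1\le i\le k$, be the vectors returned, and let $\cL$ be their real span.
\item (Projection) Let $\bar y$ be the orthogonal projection of $y$ onto $\bigcap_i\ker M_{\omega_i}$.
\item (Subspace) Let $\cA=\{X\bar y_A:(1,X)\in\cL\}\cap\{z:Az=\bar y_A\}$.
\item (Pruning) If $\cA$ is not empty, search it with Algorithm \ref{alg:prune}.
\end{enumerate}
Output: the $s$-sparse points found.
\end{algorithm}

\begin{algorithm}[H]
\caption{One pruning trial}\label{alg:prune}
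Initialization: $\cC=\cA$.\\
Iteration: while $\dim\cC>0$, do the following.
\begin{enumerate}
\item Let $T$ be the set of coordinates that are not constant on $\cC$, and choose $j\in T$.
\item Replace $\cC$ by $\{z\in\cC:z_j=0\}$.
\end{enumerate}
Output: the single point of $\cC$, if it is $s$-sparse.
\end{algorithm}

The \emph{deterministic} search branches over the $s+1$ smallest elements of $T$ at each choice. The \emph{randomized} search chooses $j$ uniformly and repeats the trial, as in \cite{krsw}. Step 2 of SLP handles noise: it moves $y$ to one nearby vector that is explained exactly by every support that explains $y$ within $\varepsilon$.

\subsection{The Theoretical Guarantee}

\begin{theorem}\label{thm:main}
Let $\Phi$ be constructed as above. With probability at least $1-2^{-N}$ over $G$, every $m$ columns of $\Phi$ are independent and the following statements hold for all inputs $(y,\varepsilon)$ simultaneously.
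\begin{enumerate}
\item[(a)] Steps 1--3 of SLP take time polynomial in $N$, $a$ and the bit lengths of $y$ and $\varepsilon$. The set $\cA$ is empty or an affine space of dimension at most $D-1$, and $\Phi z=\bar y$ on $\cA$.
\item[(b)] For every real $x$ satisfying \eqref{eq:model}, $\cA$ contains an $s$-sparse vector $\bar x$ with $\|\bar x-x\|\le\Gamma\varepsilon$.
\item[(c)] Let $Q$ be a positive integer with $Qy\in\bbZ^m$, and take $\varepsilon=1/(2Q\gamma B)$. Then the $s$-sparse points of $\cA$ are exactly the solutions of \eqref{eq:l0}.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:main}. The degree of the polynomial in (a) is absolute, even when $m=s+1$.

\subsection{The number of trials and the size of the list}

\begin{theorem}\label{thm:list}
Each pruning trial takes polynomial time. Moreover:
\begin{enumerate}
\item[(a)] On the event of Theorem \ref{thm:main}, the deterministic search finds all $s$-sparse points of $\cA$ in at most $(s+1)^{D-1}$ trials. There are at most $J=(m/r)^{D-1}$ such points. For $0<\delta<1$, the randomized search finds all of them with probability at least $1-\delta$ in $\lceil J\ln(J/\delta)\rceil$ trials.
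\item[(b)] Let $a=N(D+5)$, and draw the entries of $A$ independently and uniformly from $\{1,\dots,2^a\}$. With probability at least $1-2^{1-N}$, the conclusions of Theorem \ref{thm:main} hold and \eqref{eq:l0} has at most $D$ solutions for every $y\in\bbR^m$. In particular, SLP then never returns more than $D$ vectors.
\item[(c)] If $N\ge Ds$, then for every real $m\times N$ matrix there is a $y\in\bbR^m$ for which \eqref{eq:l0} has at least $D$ solutions.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:list}. Part (b) transfers the theorem of \cite{bgm} to our matrices, and (c) is a case of the generalized Singleton bound \cite{st}.

If $m\ge(1+\theta)s$, then $D-1<1/\theta$. So for each fixed $\theta>0$, SLP performs list reconstruction in deterministic polynomial time. If $r=\lceil s\ln\ln N/\ln N\rceil$, then $J\le N$ for large $N$. So the randomized search takes polynomial time with $m\le(1+o(1))s+1$.

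\section{Comparisons and Discussions}\label{sec:disc}

Firstly, for the matrices of Theorem \ref{thm:list}(b), $m/2$ is only the first of a sequence of thresholds. The list has at most one element for $s\le m/2$, two for $s\le2m/3$, three for $s\le3m/4$, and so on. Each of these ranges is decoded in polynomial time, and none depends on $N$ or on the amplitudes. For comparison, with $100\times1000$ Gaussian matrices the critical sparsity of STP reported in \cite{song} is $24$ for Gaussian signals and $14$ for CARS signals. With our matrix of the same size, all $75$-sparse solutions lie in a computable plane, and $76^2$ trials find them.

Secondly, the result does not come from packing a signal of bounded precision into the digits of one measurement. The matrix is fixed first. The signal may then be irrational, have any dynamic range, and depend on every digit of $\Phi$.

Thirdly, the method has real costs. In the example above the lattice has dimension $75001$, so we make no claim of practicality and report no simulations. The factor $\Gamma$ is exponential in a polynomial of $N$ and $a$, whereas restricted isometry guarantees have a constant factor. The block $G$ is random, and we do not know how to certify a given draw efficiently. Theorem \ref{thm:main} does not apply to i.i.d.\ Gaussian matrices.

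\section{Some Extended Study}\label{sec:ext}

\subsection{Any fixed signal from $s+1$ measurements}

If the signal does not depend on $G$, then neither a list nor pruning is needed.

\begin{theorem}\label{thm:each}
Let $m=s+1$, construct $\Phi$ as in Section \ref{sec:alg}, and fix an $s$-sparse $x\in\bbR^N$. With probability at least $1-2^{-N}$ over $G$, the following holds for all $(y,\varepsilon)$ satisfying \eqref{eq:model}. Step 1 of SLP returns some $\omega_i$ with $q_i\neq0$, and for any such $i$ the vector $\hat x=X_iy_A/q_i$ satisfies
\[
\|\hat x-x\|_\infty\le5\gamma B\varepsilon .
\]
If $y=\Phi x$ is rational and $\varepsilon$ is chosen as in Theorem \ref{thm:main}(c), then $\hat x=x$.
\end{theorem}

\subsection{Gaussian signals with an arbitrary integer matrix}

The experiments that crossed $m/2$ in \cite{song} used Gaussian amplitudes. Such amplitudes supply enough randomness themselves, so the matrix need not be designed. The next result adapts the orthogonal lattice technique of Nguyen and Stern \cite{ns}.

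\begin{theorem}\label{thm:gauss}
Let $\Phi\in\bbZ^{m\times N}$ have entries of magnitude at most $2^a$, and let $|S|=s<m$. Assume that $\Phi_S$ has rank $s$ and that no other column lies in its range. Let $x$ be supported on $S$, with independent standard Gaussian entries there. For rational $0<\delta<1$ put
\[
\varepsilon_0=\delta\,(2^{m+2}R)^{-(m+1)},\qquad R=(s+1)(s2^a)^s .
\]
There is an algorithm which, with probability at least $1-\delta$ over $x$, finds $S$ from any rational $y$ with $\|y-\Phi x\|\le\varepsilon_0$. Its running time is polynomial in $m$, $N$, $a$ and the bit lengths of $y$ and $\delta$.

If the entries of $\Phi$ are independent uniform signs and $S$ is fixed, then the assumption on $\Phi$ holds with probability at least $1-N2^{s-m}$.
\end{theorem}

Least squares on $S$ then gives the amplitudes. If $\Phi$ has no zero column, the assumption is necessary for $x$ to be the only solution of \eqref{eq:l0}. Indeed, a kernel vector of $\Phi_S$ gives a second solution, and so does exchanging a column of $\Phi_S$ for another column in its range.

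For random sign matrices, $m=s+\lceil\log_2(N/\delta)\rceil$ measurements therefore suffice with probability at least $1-2\delta$. Each must be read to $O(m^2\log m)$ bits. At this precision, the gap between the message passing threshold for i.i.d.\ matrices \cite{krzakala} and the limit $m\approx s$ is not a computational barrier for sign matrices.

\subsection{Finite fields}

Over a finite field, a subfield plays the role of the small integers, and Gaussian elimination replaces lattice reduction.

\begin{theorem}\label{thm:field}
Let $1\le s<m\le N$, $r=m-s$ and $D=\lceil s/r\rceil$. Let $p\ge N$ be a prime power, and let $A\in\bbF_p^{s\times N}$ be a Vandermonde matrix with distinct nodes. Let $F$ be a given extension of $\bbF_p$ of degree $NsD+3N$, and let $G$ be uniform in $F^{r\times N}$.

With probability at least $1-2^{-N}$, for every $y\in F^m$ all solutions $z\in F^N$ of \eqref{eq:l0} can be listed with $(s+1)^{D-1}\poly(N)$ operations in $\bbF_p$.
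\end{theorem}

Thus, over this large field, $\ker\Phi$ is an $F$-linear code of redundancy $m$ that is list decodable from $\lfloor cm\rfloor$ errors in polynomial time. This holds for any fixed $c<1$ and at any rate.

\section{Conclusion}\label{sec:con}

We proposed SLP and showed that, with designed high-precision measurements, $m/2$ limits uniqueness but not efficient reconstruction. For every fixed $\theta>0$, all $s$-sparse solutions can be found in polynomial time from $(1+\theta)s$ measurements, and the list has optimal size once $N\ge Ds$. Three problems remain open: reducing the noise amplification to a polynomial, constructing $G$ deterministically, and pruning in polynomial time for all signals when $m=s+1$.

\appendix

\subsection{Some technical lemmas}

We use the Schwartz--Zippel lemma \cite{schwartz} in the following form. If the variables of a nonzero polynomial of degree at most $d$ are independent and uniform on sets of size at least $H$, then it vanishes with probability at most $d/H$.

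The first lemma is a standard consequence of lattice reduction \cite{lll,hjls}.

\begin{lemma}[Short relations]\label{lem:lll}
Given a rational matrix $P$ with $n$ columns and an integer $R\ge1$, one can compute in polynomial time vectors $\omega_1,\dots,\omega_k\in\bbZ^n$, with $0\le k\le n$, such that:
\begin{enumerate}
\item $\|\omega_i\|\le2^nR$ and $\|P\omega_i\|\le2^nR$ for all $i$;
\item their span contains every $\omega\in\bbZ^n$ with $\|\omega\|\le R$ and $\|P\omega\|\le R$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Consider the lattice $\{(\omega,P\omega):\omega\in\bbZ^n\}$. The algorithm of \cite{lll} finds in polynomial time a basis $v_i=(\omega_i,P\omega_i)$ whose Gram--Schmidt vectors satisfy $\|v_i\|^2\le2^{j-1}\|v_j^*\|^2$ for $i\le j$. Let $k$ be the largest index with $\|v_k^*\|\le2R$, or $0$ if there is none. For $i\le k$ we have $\|v_i\|\le2^{(n+1)/2}R\le2^nR$, which gives 1).

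A lattice vector whose last nonzero coefficient has index $j$ has norm at least $\|v_j^*\|$. The vectors in 2) give lattice vectors of norm at most $2R$, so $j\le k$ for them.
\end{IEEEproof}

\begin{lemma}[Distance to an integer kernel]\label{lem:dist}
Let $M$ be an integer matrix with $m$ columns and $\|M\|\le U$, where $U\ge1$. Then $\mathrm{dist}(v,\ker M)\le U^{m-1}\|Mv\|$ for all $v\in\bbR^m$.
\end{lemma}

\begin{IEEEproof}
We may assume that $M$ has rank $\rho\ge1$. The product of its squared nonzero singular values is the sum of its squared $\rho\times\rho$ minors, which is a positive integer. So the smallest nonzero singular value is at least $U^{-(\rho-1)}\ge U^{-(m-1)}$.
\end{IEEEproof}

The next lemma is the main step. It is essential that the conclusion holds for all $\alpha$, including those that depend on $G$. The perturbation used in its proof is the classical one for spaces of matrices of bounded rank \cite{flanders}.

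\begin{lemma}[Dimension bound]\label{lem:rank}
Let $F$ be a field with more than $D$ elements. Fix $\Delta_1,\dots,\Delta_D\in F^{N\times s}$, and suppose that $rD\ge s$. Let $G\in F^{r\times N}$ have independent entries, uniform on a set of size $H$. With probability at least $1-rD/H$, every $\alpha\in F^s$ satisfies
\begin{equation}\label{eq:rank}
G\Delta_1\alpha=\dots=G\Delta_D\alpha=0\quad\Longrightarrow\quad\Delta_1\alpha,\dots,\Delta_D\alpha\text{ are linearly dependent}.
\end{equation}
\end{lemma}

\begin{IEEEproof}
For $g\in F^N$ define $T_g:F^s\to F^D$ by $T_g\alpha=(g^T\Delta_l\alpha)_{l\le D}$. This is linear in $g$. Let $g_1^T,\dots,g_r^T$ be the rows of $G$, and put
\[
K_0=F^s,\qquad K_i=K_{i-1}\cap\ker T_{g_i},\qquad \rho_i=\max_{g\in F^N}\mathrm{rank}\,(T_g|_{K_{i-1}})\le D .
\]
Condition on $g_1,\dots,g_{i-1}$. If $\rho_i>0$, then some $\rho_i\times\rho_i$ minor of $T_g|_{K_{i-1}}$ is a nonzero polynomial in $g$ of degree at most $D$. So $g_i$ attains the rank $\rho_i$, except with probability at most $D/H$. Assume from now on that it does so for every $i$.

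The implication is trivial for $\alpha=0$. Let $\alpha\ne0$ satisfy its hypothesis, so that $\alpha\in K_r$. Then
\[
1\le\dim K_r=s-\sum_{i=1}^r\rho_i .
\]
Since $rD\ge s$, there is an $i$ with $\rho:=\rho_i<D$. Put $W=T_{g_i}K_{i-1}$, and choose $v_1,\dots,v_\rho\in K_{i-1}$ whose images form a basis of $W$.

We claim that $T_h\alpha\in W$ for all $h\in F^N$. Suppose this fails for some $h$. Then the vectors
\[
T_{g_i+th}v_1,\ \dots,\ T_{g_i+th}v_\rho,\ T_h\alpha
\]
are independent at $t=0$. A minor that witnesses this is a nonzero polynomial in $t$ of degree at most $\rho<|F|-1$. So they are also independent for some $t\neq0$. Now $\alpha\in K_{i-1}$ and $T_{g_i+th}\alpha=tT_h\alpha$. Thus $T_{g_i+th}$ has rank at least $\rho+1$ on $K_{i-1}$, contrary to the definition of $\rho_i$. This proves the claim.

As $\dim W<D$, there is a nonzero $c\in F^D$ with $c^Tw=0$ for all $w\in W$. By the claim, $h^T\sum_lc_l\Delta_l\alpha=0$ for all $h$. Hence $\sum_lc_l\Delta_l\alpha=0$.
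\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

Consider the following two events.
\begin{enumerate}
\item[(E1)] Every $m$ columns of $\Phi$ are independent.
\item[(E2)] Implication \eqref{eq:rank} holds for all $\alpha\in\bbR^s$ and all integer matrices $\Delta_1,\dots,\Delta_D$ with entries of magnitude at most $2B^2$.
\end{enumerate}
For $|T|=m$ the matrix $A_T$ has rank $s$. So $\det\Phi_T$ is a nonzero polynomial in $G$ of degree at most $r$. Thus (E1) fails with probability at most $2^NN2^{-b}\le2^{-2N}$.

The number of tuples in (E2) is $(4B^2+1)^{NsD}\le2^{NsD(2\beta+3)}$. Also $rD\le m\le N$. By Lemma \ref{lem:rank} and \eqref{eq:const}, (E2) fails with probability at most $N2^{-3N}\le2^{-2N}$. So both events hold with probability at least $1-2^{-N}$, and we assume that they do.

By Lemma \ref{lem:lll}, the vectors from step 1 satisfy
\begin{equation}\label{eq:short}
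\|\omega_i\|\le B,\qquad \|M_{\omega_i}y\|\le\gamma B\varepsilon .
\end{equation}
By step 2 and linearity in $\omega$,
\begin{equation}\label{eq:exact}
M_\omega\bar y=0\qquad\text{for all }\omega\in\cL .
\end{equation}

\emph{Part (a).} Step 1 takes polynomial time by Lemma \ref{lem:lll}. Steps 2 and 3 are linear algebra on rational numbers of polynomial length. If $z=X\bar y_A\in\cA$ with $(1,X)\in\cL$, then $Az=\bar y_A$ by definition and $Gz=\bar y_G$ by \eqref{eq:exact}. So $\Phi z=\bar y$.

Suppose that $\cA$ is not empty. Then $q_{i_0}\ne0$ for some $i_0$. The subspace of $\cL$ on which $q=0$ is spanned by the vectors
\[
q_{i_0}\omega_i-q_i\omega_{i_0}=(0,\Delta_i),\qquad \Delta_i=q_{i_0}X_i-q_iX_{i_0}.
\]
So the difference of any two points of $\cA$ lies in the span of the vectors $\Delta_i\bar y_A$. By \eqref{eq:short}, each $\Delta_i$ is an integer matrix with entries of magnitude at most $2B^2$. By \eqref{eq:exact}, $G\Delta_i\bar y_A=0$. Now (E2), with $\alpha=\bar y_A$, shows that no $D$ of the vectors $\Delta_i\bar y_A$ are independent. Hence $\dim\cA\le D-1$.

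\emph{Part (b).} Let $S$ be a set of $s$ indices containing the support of $x$. By \eqref{eq:support} and \eqref{eq:Mnorm},
\[
\|\omega_S\|\le R,\qquad \|M_{\omega_S}y\|=\|M_{\omega_S}e\|\le\gamma R\varepsilon .
\]
So $\omega_S\in\cL$ by Lemma \ref{lem:lll}. Put $\bar x=X_S\bar y_A/q_S$. This vector is supported in $S$, and $A\bar x=\bar y_A$ by \eqref{eq:support}. Thus $\bar x\in\cA$. Since $|q_S|\ge1$,
\begin{equation}\label{eq:err}
\|\bar x-x\|=\frac{\|X_S(\bar y_A-Ax)\|}{|q_S|}\le R\,(\|\bar y-y\|+\|e\|).
\end{equation}
Stack the integer matrices $M_{\omega_i}$ into one matrix $M$. By \eqref{eq:Mnorm} and \eqref{eq:short}, $\|M\|\le n\gamma B$ and $\|My\|\le n\gamma B\varepsilon$. Lemma \ref{lem:dist} gives $\|\bar y-y\|\le(n\gamma B)^m\varepsilon$. With \eqref{eq:err} this yields $\|\bar x-x\|\le\Gamma\varepsilon$.

\emph{Part (c).} The entries of $M_{\omega_i}y$ are multiples of $1/Q$. By \eqref{eq:short} they have magnitude at most $1/(2Q)$, so they vanish and $\bar y=y$. By (a), every $s$-sparse point of $\cA$ solves \eqref{eq:l0}. Conversely, a solution $x$ satisfies \eqref{eq:model} with $e=0$. Then \eqref{eq:err} gives $x=\bar x\in\cA$. \hfill$\blacksquare$

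\subsection{Proof of Theorem \ref{thm:list}}\label{app:list}

Each space $\cC$ is defined by the equations of $\cA$ and some equations $z_j=0$. So a trial takes polynomial time.

\emph{Part (a).} If $\dim\cC>0$, the difference of two distinct points of $\cC$ is a nonzero vector in $\ker\Phi$. By (E1) it has at least $m+1$ nonzero entries, so $|T|\ge m+1$. Setting a nonconstant coordinate to zero lowers the dimension by exactly one. Hence a trial makes at most $D-1$ choices.

An $s$-sparse point $z\in\cC$ survives the choice $j$ if $z_j=0$. Among any $s+1$ indices there is such a $j$, which proves the deterministic statement.

For uniform $j$, the survival probability is at least $1-s/(m+1)\ge r/m$. So a random trial returns $z$ with probability at least $1/J$. These events are disjoint for different $z$, so there are at most $J$ such points. After $t$ trials, some point is missed with probability at most $Je^{-t/J}$, which is at most $\delta$ for the stated $t$.

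\emph{Part (b).} We use the following theorem of Brakensiek, Gopi and Makam \cite{bgm}: a generic linear code of redundancy $m$ has at most $D$ codewords in any Hamming ball of radius $Dm/(D+1)$. Since $Dr\ge s$, we have $s\le Dm/(D+1)$. So for all $\Psi$ in a nonempty Zariski open subset of $\bbR^{m\times N}$, no $D+1$ distinct $s$-sparse vectors have the same image under $\Psi$.

Fix sets $S_0,\dots,S_D$ of size $s$. Let $Z(\Psi)$ be the space of tuples $(x_0,\dots,x_D)$ with $x_l$ supported in $S_l$ and $\Psi x_0=\dots=\Psi x_D$. For $i<j$, let $Z_{ij}(\Psi)$ be its subspace on which $x_i=x_j$. Each of these spaces is the kernel of a matrix with $(D+1)s$ columns, whose entries have degree at most one in $\Psi$.

Choose $\Psi$ in the above open set so that all these matrices have their largest possible ranks. Then $Z(\Psi)$ is the union of the finitely many subspaces $Z_{ij}(\Psi)$, so it equals one of them. Suppose that the matrix defining $Z$ also has its largest rank at $\Phi$. Then, for that pair $i,j$,
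\[
\dim Z(\Phi)=\dim Z(\Psi)=\dim Z_{ij}(\Psi)\le\dim Z_{ij}(\Phi).
\]
So $Z(\Phi)=Z_{ij}(\Phi)$, and no tuple in $Z(\Phi)$ consists of distinct vectors.

The rank condition follows from the nonvanishing of one minor of degree at most $(D+1)s\le N^2$. Since $b\ge a$, it fails with probability at most $N^22^{-a}$. There are at most $2^{N(D+1)}$ choices of the sets, so the total is at most $N^22^{-4N}\le2^{-2N}$. Some $s$ columns of $A$ are dependent with probability at most $2^NN2^{-a}\le2^{-2N}$. Adding the failure probability of Theorem \ref{thm:main} gives at most $2^{1-N}$. Finally, all outputs of SLP solve $\Phi z=\bar y$, so there are at most $D$ of them.

\emph{Part (c).} Take disjoint sets $S_1,\dots,S_D$ of size $s$. If some $\Phi_{S_l}$ has a nonzero kernel, then $y=0$ has infinitely many solutions. Otherwise each range has codimension $r$, so their intersection has dimension at least $m-Dr=s-(D-1)r>0$. A nonzero $y$ in this intersection has a nonzero solution supported in each $S_l$. These $D$ solutions are distinct. \hfill$\blacksquare$

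\subsection{Proof of Theorem \ref{thm:each}}

Here $G$ is a single row. For $\omega=(q,X)\in\bbZ^n$ put $u(\omega)=XAx-qx$. This vector does not depend on $G$, and $Gu(\omega)=M_\omega\Phi x$.

Let $u\ne0$ be fixed, and let $u_j$ be an entry of largest magnitude. Given the other entries of $G$, at most one integer value of $G_j$ makes $|Gu|<|u_j|/2$. The number of $\omega\in\bbZ^n$ with $\|\omega\|\le B$ is at most $(2B+1)^n\le2^{Ns(2\beta+3)}$. So, with probability at least $1-2^{-3N}$,
\begin{equation}\label{eq:anti}
\|u(\omega)\|_\infty\le2\,|M_\omega\Phi x|\qquad\text{for all }\omega\in\bbZ^n\text{ with }\|\omega\|\le B .
\end{equation}

As in the proof of Theorem \ref{thm:main}(b), $\omega_S\in\cL$. Hence some $q_i\ne0$. For any such $i$, \eqref{eq:short} and \eqref{eq:Mnorm} give $|M_{\omega_i}\Phi x|\le2\gamma B\varepsilon$. We have $\hat x-x=(u(\omega_i)+X_ie_A)/q_i$, so \eqref{eq:anti} yields
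\[
\|\hat x-x\|_\infty\le4\gamma B\varepsilon+B\varepsilon\le5\gamma B\varepsilon .
\]
In the exact case $e=0$, and $M_{\omega_i}y=0$ as in Theorem \ref{thm:main}(c). Then $u(\omega_i)=0$ and $\hat x=x$. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:gauss}}

Apply Lemma \ref{lem:lll} in dimension $m$, with $P=y^T/\varepsilon_0$ and radius $R$. Let $u_1,\dots,u_k$ be the vectors returned. Output the indices of the columns of $\Phi$ that are orthogonal to every $u_i$. Let $V$ be the range of $\Phi_S$. By the assumption on $\Phi$, it suffices to show that the $u_i$ span $V^\perp$.

By Cramer's rule, $V^\perp$ is spanned by integer vectors $u$ with at most $s+1$ nonzero entries, each of which is an $s\times s$ minor of $\Phi_S$ up to sign. They satisfy $\|u\|\le R$ and $|u^Ty|=|u^T(y-\Phi x)|\le R\varepsilon_0$. So $V^\perp$ lies in the span of the $u_i$.

For the reverse inclusion put $B'=2^mR$. Each $u_i$ satisfies $\|u_i\|\le B'$ and $|u_i^T\Phi x|\le2B'\varepsilon_0$. If $u\in\bbZ^m\setminus V^\perp$, then $\Phi_S^Tu$ is a nonzero integer vector. So $u^T\Phi x$ is Gaussian with variance at least one, and
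\[
\Pr\left(|u^T\Phi x|\le2B'\varepsilon_0\right)\le4B'\varepsilon_0 .
\]
There are at most $(4B')^m$ integer vectors of norm at most $B'$. So all $u_i$ lie in $V^\perp$, except with probability at most $(4B')^{m+1}\varepsilon_0=\delta$.

For the last statement, the points of a $d$-dimensional subspace are determined by some $d$ coordinates. So it contains at most $2^d$ sign vectors \cite{odlyzko}. Thus $\Phi_S$ is rank deficient with probability at most $\sum_{d<s}2^{d-m}\le2^{s-m}$. Each of the other $N-s$ columns lies in $V$ with probability at most $2^{s-m}$. The sum is at most $N2^{s-m}$. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:field}}

Apply Lemma \ref{lem:rank} over $F$ to all $p^{NsD}$ tuples of matrices with entries in $\bbF_p$. The total failure probability is at most $Np^{-3N}\le2^{-2N}$. As before, some $m$ columns of $\Phi$ are dependent with probability at most $2^NN/|F|\le2^{-2N}$. Assume that neither failure occurs.

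Given $y$, solve $GXy_A=y_G$ for $X\in\bbF_p^{N\times s}$. In a basis of $F$ this is a linear system over $\bbF_p$ of polynomial size. A solution $z$ of \eqref{eq:l0} supported in $S$, with $|S|=s$, equals $Xy_A$ for $X=X_S/q_S$. This $X$ solves the system. So if the system is inconsistent, the list is empty.

Otherwise write its solution set as $X_0+\mathrm{span}_{\bbF_p}\{\Delta_i\}$, and put
\[
\cA=\left(X_0y_A+\mathrm{span}_F\{\Delta_iy_A\}\right)\cap\{z:Az=y_A\}.
\]
This set contains all solutions of \eqref{eq:l0}, and $\Phi z=y$ on it. Since $G\Delta_iy_A=0$, \eqref{eq:rank} gives $\dim_F\cA\le D-1$. The deterministic search and its analysis in Theorem \ref{thm:list}(a) are valid over any field, which completes the proof. \hfill$\blacksquare$

\end{document}
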